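# Accelerating Lock-Free Algorithms by Momentum Folding: The Price Is Logarithmically Many Words per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated asynchronous methods keep their updates sparse by storing the iterate in two arrays, to which threads only add. Without locks, a thread can see an update in one array and miss it in the other. We ask how many words per coordinate an iteration must touch for momentum to survive this. For $K$ iterations and delay $\tau$, the answer is $\Theta(\log(K/\tau))$.

We first show that the usual two-array implementation can diverge for every step size. We then introduce "momentum folding", an exact change of variables with $O(\log(K/\tau))$ arrays. The resulting method uses every gradient and needs no lock, barrier or dense update. It attains the optimal rate $O(L R^2\tau^2/K^2+\sigma R/\sqrt K)$ for smooth convex stochastic optimization. Finally, we prove a matching lower bound for a class of methods that includes heavy ball and Nesterov's method. An add-only implementation that touches $s$ words per coordinate improves on the unaccelerated rate by at most a factor $2^{O(s)}$, however much memory it has.

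## 1 Introduction

Lock-free algorithms such as Hogwild! [17] let many threads train one model in shared memory. They work because of the form of the update: each thread adds a multiple of its gradient to a shared array. Additions commute, and a sparse gradient touches few words.

Momentum does not have this form, since it moves every coordinate at every iteration. The standard remedy is a change of variables [15, 7]. Fang, Huang and Lin [6] use it in their Accelerated Asynchronous Gradient Descent (AAGD). For a smooth objective, their implementation computes a gradient $g_k$ at $w_k$ and updates two arrays:

$$
w_k=u+d_{k+1}v,\qquad u\leftarrow u-\frac{\gamma}{\theta_k}g_k,\qquad v\leftarrow v+\frac{\gamma}{\theta_kd_k}g_k. \tag{1}
$$

Here $\theta_k=2/(k+2)$, and we normalize $1/d_k=k(k+1)$. They prove acceleration when the memory is locked during reads and writes, and leave the lock-free analysis open.

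In (1), a new gradient moves the iterate by $O(\gamma)$ times that gradient. This small step is the difference of two contributions of size about $\gamma k/2$. A *torn* read, which sees one contribution and misses the other, is wrong by the larger amount. The cancellation comes from the way the iterate is stored, so we ask:

> Is there a change of variables under which momentum tolerates torn reads, and how many words per coordinate must it touch?

**Table 1.** Error after $K$ iterations for smooth convex $f$, with $L=R=1$ and constants omitted. The cost $s$ counts words accessed per coordinate in one iteration.

| Algorithm | Reads | Gradients | Error |
|---|---|---|---|
| AAGD [6] | locked | exact | $\tau^4/K^2$ |
| Mini-batching with waiting [18] | locked | stochastic | $\tau^2/K^2+\sigma/\sqrt K$ |
| DREAM [10], large $K$ | locked, fixed delay | exact | $\tau^2/K^2$, up to logarithms |
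| AAGD in form (1), Proposition 1 | lock-free | exact | can diverge |
| FAGD, $s=O(\log(K/\tau))$, Corollary 1 | lock-free | stochastic | $\tau^2/K^2+\sigma/\sqrt K$ |
| FAGD, any $s\ge4$, Corollary 1 | lock-free | exact | $\tau^2/K^2+2^{-s/4}\tau/K$ |
| Any sustained method, Theorem 2 | lock-free | exact | at least $s^{-2}16^{-s}\tau/K$ |

Several works combine acceleration with inconsistent reads. Hannah, Feng and Yin [11] and Cole and Tao [4] treat coordinate descent. Their linear speedups need a delay bound that shrinks as the condition number grows. Cole and Tao analyze the two-array form and allow the schedule to depend on the samples, but their convex rate is slower than $K^{-3/2}$. Zhou, So and Cheng [19] accelerate lock-free SVRG by applying momentum only at the synchronizations between epochs.

With consistent reads, the optimal rate is $\tau^2/K^2+\sigma/\sqrt K$, and waiting for mini-batches attains it [18, 1]. Gürbüzbalaban et al. [10] nearly attain its first term without waiting, for exact gradients and a fixed delay. To our knowledge, the number of memory accesses that lock-free momentum requires has not been studied.

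The question has two difficulties:

- A gradient must eventually have a large weight in the iterate. Yet while it is being written, it must have a small weight in *every* array that is being read.
- Arrays may be rescaled arbitrarily and may cancel one another. A lower bound therefore cannot rely on the size or sign of individual coefficients.

Our contributions are as follows:

1. We show that (1) can diverge without locks, already in one dimension with $\tau=1$.
2. We construct a change of variables with no large cancellation. The resulting Folded Accelerated Gradient Descent (FAGD) attains the optimal rate with single-word atomic operations.
3. We prove that logarithmic cost is necessary for any polynomial improvement over the rate $\tau/K$, for all momentum methods satisfying Definition 2.

## 2 Preliminaries and Notations

We minimize a convex function $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient, starting from $0$. It has a minimizer $x^*$ with $\|x^*\|\le R$, and $f^*=f(x^*)$. There is no proximal term.

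**Definition 1.** An *add-only method* has shared arrays $u^1,\dots,u^r\in\mathbb R^d$, initially zero, and coefficient vectors $b_k,c_k\in\mathbb R^r$ fixed in advance. Iteration $k$ reads values $\hat u_k^a$ and computes a gradient estimate $g_k$ at
$$\hat w_k=\sum_a c_{k,a}\hat u^a_k .$$
It then adds $-b_{k,a}g_k$ to each array $u^a$. The *cost* of the method is
$$s=\max_k|\operatorname{supp}b_k|+\max_k|\operatorname{supp}c_k|\le 2r .$$

The coefficients may depend on $K,\tau,L,R$ and the noise level. For $j<k$, define the *kernel* and the *mass* by

$$
h_{k,j}=\sum_a c_{k,a}b_{j,a},\qquad M_{k,j}=\sum_a|c_{k,a}b_{j,a}| .
$$

A read that misses nothing returns $w_k=-\sum_{j<k}h_{k,j}g_j$. The output is $w_K$, formed after iterations $0,\dots,K-1$ have finished. The kernel identifies the algorithm, while the mass depends on its implementation.

We use the two names from [6] for the memory models:

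- **Atom scheme.** The whole state is locked during a read or an update.
- **Wild scheme.** There are no locks. We assume only that a load of one word, or an addition to one word, is atomic. A *word* is one coordinate of one array.

As in [14], a thread takes its iteration number from a shared counter after reading, so it sees no write with a later number. We apply the usual model of inconsistent reads [16, 14] to each array.

**Assumption 1.** There are an integer $\tau\ge1$ and diagonal $0/1$ matrices $\Pi^a_{k,j}$, called the *schedule*, that mark the writes missed by read $k$:

$$
\hat w_k=w_k+e_k,\qquad e_k=\sum_{j=(k-\tau)_+}^{k-1}\Big(\sum_a c_{k,a}b_{j,a}\Pi^a_{k,j}\Big)g_j. \tag{2}
$$

The matrix multiplying $g_j$ in (2) has norm at most $M_{k,j}$.

**Assumption 2.** The schedule is independent of the gradient samples, and we condition on it. Let $\mathbb E_k$ denote expectation given $g_0,\dots,g_{k-1}$. Then

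$$
\mathbb E_kg_k=\nabla f(\hat w_k),\qquad \mathbb E_k\|g_k-\nabla f(\hat w_k)\|^2\le\rho\|\nabla f(\hat w_k)\|^2+\sigma^2 .
$$

For exact gradients, $\rho=\sigma=0$ and Assumption 2 excludes no schedule.

## 3 FAGD

### 3.1 Momentum Folding

We first show that a new representation is needed.

**Proposition 1.** *Run (1) with any $\gamma>0$ and exact gradients on $f(x)=\frac L2(x-1)^2$. Suppose that each read $k\ge1$ independently, with probability $p\in(0,1)$, misses the write of iteration $k-1$ to $u$, and misses nothing else. Then $\mathbb Ef(w_k)\to\infty$.*

For small $p$ this divergence is driven by rare events, so an experiment need not reveal it.

The kernel of (1) has the form

$$
h_{k,j}=\frac{\gamma\alpha_j}{T_k}\,(T_k-A_j), \tag{3}
$$

with $\alpha_j=(j+2)/2$, $A_j=j(j+1)$ and $T_k=(k+1)(k+2)$. The two arrays represent $T-A$ as $T\cdot1-1\cdot A$, which has mass $T+A$. We want mass $O(T-A)$ instead.

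To obtain it, we fold the range of $T$ and $A$ in half repeatedly. A fold preserves the difference of two points on the same side of the crease, up to sign. Points on opposite sides need a correction, which is small when they are close. Repeated reflection is the idea behind compact lifts of regular polygons [3, 8] and low nonnegative rank factorizations of squared-distance matrices [12]. We use a signed version.

Fix $D>0$ and an integer $n\ge0$. Put $D_l=2^{-l}D$ and $\phi_l(t)=\operatorname{dist}(t,2D_l\mathbb Z)$. For $l\ge1$, define

$$
\psi_l=D_l-\phi_l,\qquad
\chi_l(t)=\begin{cases}+1,&\phi_{l-1}(t)\le D_l,\\-1,&\text{otherwise,}\end{cases}\qquad
\pi_l=\chi_1\cdots\chi_l,
$$

and let $\pi_0=1$. We use $2n+2$ arrays with the following weights, where $1\le l\le n$.

| Array $a$ | Read weight $\mathsf r_a(T)$ | Write weight $\mathsf w_a(A)$ |
|---|---|---|
| $(0,+)$ | $\pi_n(T)\phi_n(T)$ | $1$ |
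| $(0,-)$ | $-\pi_n(T)$ | $\phi_n(A)$ |
| $(l,\pm)$ | $-2\pi_l(T)\,\mathbb 1[\chi_l(T)=\mp1]$ | $\psi_l(A)\,\mathbb 1[\chi_l(A)=\pm1]$ |

**Lemma 1.** *For $0\le A\le T\le D$,*

$$
\sum_a\mathsf r_a(T)\mathsf w_a(A)=T-A,\qquad
\sum_a|\mathsf r_a(T)\mathsf w_a(A)|\le6(T-A)+2\sqrt{TD_n}.
$$

Lemma 1 can be applied to AAGD itself. To obtain the optimal dependence on $\tau$ as well, we use (3) with an integer look-ahead $m\ge\tau$:

$$
t_k=k+2m,\qquad\alpha_k=2t_k,\qquad A_k=t_k(t_k-2m+1),\qquad T_k=t_k(t_k+2m-1). \tag{4}
$$

This is a version of the recursion of accelerated coordinate descent [7], with $m$ in place of the number of coordinates. A look-ahead proportional to the delay also appears in [13, 10].

**Algorithm 1: FAGD**

**Input:** $K,m,n,\gamma$. Set $D=T_K$ and all arrays to zero. Each thread repeats:

1. Load the required coordinates of the arrays, obtaining $\hat u^a$.
2. Take $k$ from the shared counter and increment it atomically. Stop if $k\ge K$.
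3. Compute $g_k$ at $\hat w_k=T_k^{-1}\sum_a\mathsf r_a(T_k)\hat u^a$.
4. For each $a$, add $-\gamma\alpha_k\mathsf w_a(A_k)g_k$ to $u^a$, one word at a time.

**Output:** $w_K=T_K^{-1}\sum_a\mathsf r_a(T_K)u^a$.

At each level $l\ge1$, at most one read weight and one write weight are nonzero. Hence FAGD has cost $s\le2n+4$.

### 3.2 Convergence Results

The proofs of all results are in Section 6. We have not optimized constants.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\gamma\le10^{-5}/(Lm^2)$. Suppose that one of the following holds:*

*(a) $m\ge\tau+\rho$ and $2^{n/2}\ge K/m$;*

*(b) the gradients are exact, $m\ge\tau$ and $m^2\ge2^{-n/2}\tau K$.*

*Then Algorithm 1 satisfies*

$$
\mathbb Ef(w_K)-f^*\le\frac{2R^2}{\gamma K^2}+8\gamma\sigma^2K .
$$

Take $\gamma=\min\{10^{-5}/(Lm^2),\,R/(2\sigma K^{3/2})\}$ and the smallest admissible $m$. In case (a), also take the smallest admissible $n$. This gives the following rates.

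**Corollary 1.** *For $K\ge\lceil\tau+\rho\rceil$, FAGD with at most $4\log_2(K/\tau)+4$ arrays achieves*

$$
\mathbb Ef(w_K)-f^*=O\Big(\frac{LR^2(\tau+\rho)^2}{K^2}+\frac{\sigma R}{\sqrt K}\Big).
$$

*With exact gradients and any cost budget $s\ge4$, it achieves*

$$
f(w_K)-f^*=O\Big(LR^2\Big(\frac{\tau^2}{K^2}+2^{-s/4}\frac{\tau}{K}\Big)\Big).
$$

For $\rho=0$, the first bound has the order of the lower bound for delayed gradients, which holds even with consistent reads [18, 1].

### 3.3 FAGD in Implementation

A thread computes all its weights from $k$ in $O(n)$ scalar operations. It never waits, and it does not need to know when its writes will arrive. Dense operations occur only at initialization and output.

Folding is needed only when a read can tear between arrays. Suppose all words of a coordinate are accessed together, under a lock or by a multi-word atomic instruction. Then $\Pi^a_{k,j}$ does not depend on $a$, and the matrix in (2) has norm at most $h_{k,j}\le12\gamma m$. The proof of case (a) then works with $n=0$. The logarithm is thus the price of having only single-word atomicity.

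## 4 Lower Bound for Lock-Free Momentum

A lower bound needs some condition on the kernel. One can run (1) on a single gradient out of every $\tau+1$ and discard the rest. No useful read is then torn, but the method is effectively serial. We require that, on a fixed fraction of the run, every gradient gains a substantial weight and keeps it.

**Definition 2.** Let $B\ge1$ and $\bar h=\max_{j<k\le K}|h_{k,j}|$. A method is *$B$-sustained* if there is an interval $I\subseteq\{0,\dots,K-1\}$ of at least $K/B$ indices such that

$$
h_{k,j}\ge\frac{k-j}{BK}\,\bar h\qquad(j\in I,\ j<k\le K).
$$

This condition concerns the algorithm and places no restriction on how it is stored.

Gradient descent, heavy ball and Nesterov's method, with constant step size and constant momentum in $[0,1]$, are $1$-sustained. Their kernels are nondecreasing concave functions of $k-j$ that vanish at $0$.

AAGD and FAGD are $8$-sustained for $K\ge4$. Indeed, (3) is nonnegative and concave in $k\ge j$, and $\bar h\le\gamma\alpha_K$. For $K/4\le j\le K/2$ we have $\alpha_j\ge\alpha_K/4$ and $A_j\le T_K/2$, so $h_{K,j}\ge\bar h/8$.

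**Theorem 2.** *Consider a $B$-sustained add-only method of cost $s\ge1$, with any number of arrays. Put $\Lambda=144B^4s^216^s$, and let $K\ge\Lambda\tau$. There are an $L$-smooth convex quadratic on $\mathbb R^2$ with $\|x^*\|=R$ and a schedule satisfying Assumption 1 such that, with exact gradients,*

$$
f(w_K)-f^*\ge\frac{LR^2}{576\,\Lambda}\cdot\frac\tau K .
$$

**Corollary 2.** *Fix $B$, $C$ and $\delta\in(0,1]$. If a $B$-sustained add-only method guarantees error at most $CLR^2(\tau/K)^{1+\delta}$ in the wild scheme, then*

$$
2r\ge s\ge\big(\delta/4-o(1)\big)\log_2(K/\tau)\qquad\text{as }K/\tau\to\infty .
$$

Indeed, Theorem 2 forces either $\Lambda>K/\tau$ or $576\,C\Lambda\ge(K/\tau)^\delta$.

Together with Corollary 1, this determines the trade-off for any fixed $B\ge8$. At cost $s$, the best error is $2^{-\Theta(s)}LR^2\tau/K$, up to constant factors, until it reaches $LR^2\tau^2/K^2$. We do not know whether a method outside Definition 2 can attain the optimal stochastic rate at constant cost.

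The proof rests on the following lemma.

**Lemma 2.** *Let $\nu=2^s+1$ and $M,H>0$. Suppose that $b_i,c_i\in\mathbb R^r$, $1\le i\le\nu$, satisfy*

$$
|\operatorname{supp}b_i\cup\operatorname{supp}c_i|\le s,\qquad
\sum_a|c_{i,a}b_{i,a}|\le M,\qquad
|\langle c_j,b_i\rangle|\le H\quad(i\le j).
$$

*Then $|\langle c_j,b_i\rangle|\le2s\nu\sqrt{MH}$ for some $i<j$.*

The limiting case $M=0$ is a weak form of the skew set-pair inequality [9]. To handle overlapping supports and cancellation, we combine the counting argument for that case with bases of maximum volume, also called barycentric spanners [2].

## 5 Applications

**Sparse datasets.** Let $f$ be an average of losses $\ell_i(\langle y_i,x\rangle)$, sampled so that Assumption 2 holds with $\rho=0$. An iteration of FAGD takes $O(\operatorname{nnz}(y_i)\log(K/\tau))$ operations. Accuracy $\epsilon$ needs

$$
K=O\Big(\tau\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2\Big)
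$$

iterations. The delay does not affect this order as long as $\tau\lesssim\sigma^2R/(\sqrt L\,\epsilon^{3/2})$. With the unaccelerated term $\tau LR^2/\epsilon$, the corresponding range is $\tau\lesssim\sigma^2/(L\epsilon)$.

**Random coordinates.** A uniformly sampled partial derivative, scaled by $d$, satisfies Assumption 2 with $\rho=d-1$ and $\sigma=0$. FAGD then needs $O((d+\tau)\sqrt{LR^2/\epsilon})$ coordinate updates. This bound uses the global constant $L$ and does not exploit smaller coordinate constants.

**Strong convexity.** Let $f$ be $\mu$-strongly convex, with $\kappa=L/\mu$ and $\sigma=0$. By Theorem 1(a), $\lceil10^3m\sqrt\kappa\rceil$ iterations at least halve the expected gap. Restarting gives $O((\tau+\rho)\sqrt\kappa\log(1/\epsilon))$ iterations with $O(1+\log\kappa)$ arrays and one synchronization per halving.

## 6 Supplementary Materials

Section 6.1 proves Proposition 1 and Lemma 1. Sections 6.2 and 6.3 prove the two theorems, each after an outline.

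### 6.1 Two Arrays and Folded Arrays

**Proof of Proposition 1.** Missing the write to $u$ changes $\hat w_k$ by $\gamma(k+1)g_{k-1}/2$. Let $V_k$ be the expected conditional variance of $g_k$ given the past. Then

$$
\mathbb Eg_k^2\ge V_k=\tfrac14p(1-p)L^2\gamma^2(k+1)^2\,\mathbb Eg_{k-1}^2 .
$$

Since $g_0=-L\ne0$, it follows that $V_k\to\infty$. By (3), $h_{k+1,k}=\gamma(2k+3)/(k+3)\ge\gamma$. Hence $\mathbb E(w_{k+1}-1)^2\ge\gamma^2V_k\to\infty$. ∎

**Proof of Lemma 1.** Since $\phi_l=\min\{\phi_{l-1},2D_l-\phi_{l-1}\}$, we have $\phi_{l-1}=D_l-\chi_l\psi_l$. Therefore

$$
\phi_{l-1}(T)-\phi_{l-1}(A)=\chi_l(T)\big(\phi_l(T)-\phi_l(A)\big)+\big(\chi_l(A)-\chi_l(T)\big)\psi_l(A).
$$

Multiply by $\pi_{l-1}(T)$ and sum over $l$. Since $\phi_0(t)=t$ on $[0,D]$, we obtain

$$
T-A=\pi_n(T)\big(\phi_n(T)-\phi_n(A)\big)-2\sum_{l:\ \chi_l(A)\ne\chi_l(T)}\pi_l(T)\psi_l(A).
$$

This is the claimed identity.

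For the inequality, note that $\psi_l(A)$ is the distance from $A$ to the nearest odd multiple of $D_l$. If $\chi_l(A)\ne\chi_l(T)$, such a multiple lies in $[A,T]$, so $\psi_l(A)\le\min\{T-A,D_l\}$.

For $l<l'$, odd multiples of $D_l$ and of $D_{l'}$ are at least $D_{l'}$ apart. Thus at most one contributing level has $D_l>T-A$. The values $D_l$ of the other contributing levels sum to at most $2(T-A)$. The correction terms therefore have total absolute value at most $6(T-A)$.

Finally, $\phi_n(A)$ and $\phi_n(T)$ are both at most $\min\{T,D_n\}\le\sqrt{TD_n}$. ∎

### 6.2 FAGD

Put $P_k=t_k(t_k-1)$. From (4),

$$
P_{k+1}=P_k+\alpha_k,\qquad T_k=P_k+m\alpha_k,\qquad A_k=P_{k+1}-m\alpha_k,\qquad t_k^2\le T_k\le2t_k^2 .
$$

Define

$$
z_k=-\gamma\sum_{j<k}\alpha_jg_j,\qquad v_k=\gamma\sum_{j<k}\alpha_jA_jg_j,\qquad x_k=z_k+\frac{v_k}{P_k}.
$$

Since $0<A_j\le T_k\le D$ for $j<k\le K$, Lemma 1 gives the kernel (3). Hence $w_k=z_k+v_k/T_k$.

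Write $\bar g_k=\nabla f(\hat w_k)$, $\xi_k=g_k-\bar g_k$ and $\vartheta=\gamma Lm^2\le10^{-5}$. The potential is

$$
\Phi_k=P_k\big(f(x_k)-f^*\big)+\frac1{2\gamma}\|z_k-x^*\|^2 .
$$

**Outline of the Proof.**

*Step 1.* For $0<k-j\le\tau$, we have $M_{k,j}\le\gamma W$, where $W=84m+6K2^{-n/2}$.

*Step 2.* One iteration satisfies

$$
\mathbb E_k\Phi_{k+1}\le\Phi_k-\gamma\alpha_k^2\Big((1-4\vartheta)m-\tfrac12\Big)\|\bar g_k\|^2+\gamma\alpha_k^2\Big(\tfrac12+2\vartheta\Big)\mathbb E_k\|\xi_k\|^2+\frac{LT_k}m\|e_k\|^2. \tag{5}
$$

*Step 3.* With $\zeta=\frac94\vartheta W^2\tau/m^3$, the read errors satisfy

$$
\sum_{k<K}\frac{LT_k}m\mathbb E\|e_k\|^2\le\zeta\sum_{k<K}\gamma\alpha_k^2\,\mathbb E\big(\tau\|\bar g_k\|^2+\|\xi_k\|^2\big). \tag{6}
$$

*Step 4.* We sum (5) and pass from $x_K$ to $w_K$.

**Proof of step 1.** We have $T_k-A_j=(t_k+t_j)(k-j+2m-1)\le6mt_k$. Lemma 1 gives

$$
M_{k,j}\le\frac{2\gamma t_j}{T_k}\Big(36mt_k+2\sqrt{T_kD_n}\Big)\le72\gamma m+4\gamma\sqrt{D_n}.
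$$

The claim follows from $\sqrt{D_n}\le\sqrt2\,(K+2m)2^{-n/2}$.

**Proof of step 2.** Put $\eta_k=\gamma m^2\alpha_k^2/T_k$, so that $L\eta_k\le4\vartheta$. The definitions give

$$
T_kw_k=P_kx_k+m\alpha_kz_k, \tag{7}
$$

$$
P_{k+1}x_{k+1}=P_kx_k+\alpha_kz_k-\gamma m\alpha_k^2g_k=\Big(1-\frac1m\Big)P_kx_k+\frac{T_k}m(w_k-\eta_kg_k).
$$

The two weights on the right are nonnegative and sum to $P_{k+1}$. Apply smoothness at $\mathbb E_kx_{k+1}$, then convexity, and use $\alpha_k^2\le4P_{k+1}$:

$$
P_{k+1}\mathbb E_kf(x_{k+1})\le\Big(1-\frac1m\Big)P_kf(x_k)+\frac{T_k}mf(w_k-\eta_k\bar g_k)+2\vartheta\gamma\alpha_k^2\,\mathbb E_k\|\xi_k\|^2. \tag{8}
$$

As in the treatment of shifted gradients in [5], linearize at the point actually read. Let $\hat f(y)=f(\hat w_k)+\langle\bar g_k,y-\hat w_k\rangle$, so that $\hat f\le f$. Smoothness gives

$$
\begin{aligned}
f(w_k-\eta_k\bar g_k)&\le\hat f(w_k)-\eta_k\|\bar g_k\|^2+\frac L2\|e_k+\eta_k\bar g_k\|^2\\
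&\le\hat f(w_k)-\eta_k(1-4\vartheta)\|\bar g_k\|^2+L\|e_k\|^2 .
\end{aligned} \tag{9}
$$

Since $\hat f$ is affine, (7) implies

$$
T_k\hat f(w_k)=P_k\hat f(x_k)+m\alpha_k\hat f(z_k)\le P_kf(x_k)+m\alpha_k\big(f^*+\langle\bar g_k,z_k-x^*\rangle\big). \tag{10}
$$

The update of $z_k$ gives

$$
\frac{\mathbb E_k\|z_{k+1}-x^*\|^2}{2\gamma}=\frac{\|z_k-x^*\|^2}{2\gamma}-\alpha_k\langle\bar g_k,z_k-x^*\rangle+\frac{\gamma\alpha_k^2}2\big(\|\bar g_k\|^2+\mathbb E_k\|\xi_k\|^2\big).
$$

Substitute (9) and (10) into (8) and add this identity. Since $T_k\eta_k/m=\gamma m\alpha_k^2$, the result is (5).

**Proof of step 3.** The matrices in (2) are fixed and have norm at most $\gamma W$. Split $g_j=\bar g_j+\xi_j$. Use Cauchy–Schwarz for the first part and orthogonality of martingale differences for the second:

$$
\mathbb E\|e_k\|^2\le2\gamma^2W^2\sum_{j=(k-\tau)_+}^{k-1}\mathbb E\big(\tau\|\bar g_j\|^2+\|\xi_j\|^2\big).
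$$

In this sum $t_k\le\frac32t_j$, so $T_k\le\frac98\alpha_j^2$. Each $j$ occurs for at most $\tau$ values of $k$. This proves (6).

**Proof of step 4.** Sum (5) and apply (6) and Assumption 2. The coefficient of $\gamma\alpha_k^2\mathbb E\|\bar g_k\|^2$ becomes

$$
-(1-4\vartheta)m+\tfrac12+\zeta\tau+\big(\tfrac12+2\vartheta+\zeta\big)\rho .
$$

In case (a), $W\le90m$, so $\zeta\le1/5$. The coefficient is at most $-(1-4\vartheta)m+0.71(\tau+\rho)\le0$, and the coefficient of $\gamma\alpha_k^2\sigma^2$ is at most $1$.

In case (b), $\rho=\sigma=0$ and $W\tau\le90m^2$. Thus $\zeta\tau\le m/5$, and the coefficient is again nonpositive.

Also $\Phi_0\le2m^2LR^2+R^2/(2\gamma)\le R^2/\gamma$ and $\sum_{k<K}\alpha_k^2\le4KT_K$. In both cases, therefore,

$$
\mathbb E\Phi_K\le R^2/\gamma+4\gamma\sigma^2KT_K .
$$

Finally, let $\Delta=f(w_K)-f^*$ and repeat (10) with the linearization at $w_K$. Young's inequality and $\|\nabla f(w_K)\|^2\le2L\Delta$ give

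$$
T_K\Delta\le\Phi_K+\tfrac12\gamma m^2\alpha_K^2\|\nabla f(w_K)\|^2\le\Phi_K+4\vartheta T_K\Delta .
$$

Hence $\Delta\le2\Phi_K/T_K$. Since $T_K\ge K^2$, Theorem 1 follows. ∎

### 6.3 Lower Bound

**Proof of Lemma 2.** Let $S_i=\operatorname{supp}b_i\cup\operatorname{supp}c_i$. Deleting unused coordinates, we may assume $r\le s\nu$. We may also assume $c_{i,a}\ne0$ for all $a\in S_i$. Indeed, a small perturbation changes $M$ and $H$ arbitrarily little, and there are only finitely many pairs $i<j$.

Let $\mathbf 1_a$ denote the standard basis vectors, and let $\mathbb R^Y$ be the span of those with $a\in Y$. Fix $\varepsilon>0$ and put $\omega=\nu\sqrt{MH}$. Associate two families of vectors with index $i$:

- the *old* vectors $b_1,\dots,b_i$ and $\varepsilon\mathbf 1_1,\dots,\varepsilon\mathbf 1_r$;
- the *axis* vectors $\omega\mathbf 1_a/c_{i,a}$, for $a\in S_i$.

For each $Y\subseteq\{1,\dots,r\}\setminus S_i$, choose from these vectors a basis of $\mathbb R^r/\mathbb R^Y$ with the largest absolute determinant. By Cramer's rule, every old or axis vector of index $i$ has all its coefficients in $[-1,1]$ in this basis.

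Let $Z(i,Y)$ consist of $Y$ and the indices of the chosen axis vectors. The chosen old vectors then form a basis modulo $\mathbb R^{Z(i,Y)}$.

For fixed $i$, the sets $Z(i,Y)$ are distinct, because $Z(i,Y)\setminus S_i=Y$. There are at least $2^{r-s}$ of them. Since $\nu2^{r-s}>2^r$, there are $i<j$ and $Y,Y'$ with $Z(i,Y)=Z(j,Y')=:Z$.

The vector $b_i$ is a combination of the axis vectors of index $i$ with total absolute coefficient at most $M/\omega$. Expand these in the basis for $(i,Y)$. Modulo $\mathbb R^Z$, this expresses $b_i$ through at most $r$ old vectors of index $i$, each with coefficient at most $M/\omega$ in absolute value.

These vectors are also old for index $j$. So in the basis for $(j,Y')$, the coefficient of $b_i$ on each old vector is at most $rM/\omega$ in absolute value. All coefficients of $b_i$ in this basis also lie in $[-1,1]$, since $b_i$ is itself old for index $j$.

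Pair this expansion with $c_j$, which vanishes on $Y'$. The basis contains at most $\nu$ of the vectors $b_1,\dots,b_j$ and at most $s$ axis vectors. Thus

$$
|\langle c_j,b_i\rangle|\le\nu\,\frac{rM}\omega\,H+s\omega+\varepsilon\|c_j\|_1\le2s\nu\sqrt{MH}+\varepsilon\|c_j\|_1 .
$$

Let $\varepsilon\to0$ along a sequence on which the pair $(i,j)$ is constant. ∎

We now prove Theorem 2. Put

$$
\ell=\lceil\tau/2\rceil,\qquad N=K/\ell\ge\Lambda,\qquad\beta=\frac1{4B^22^s},\qquad\Gamma=\frac{L\ell\bar h}{4\Lambda}.
$$

Note that $\Lambda=9s^24^s/\beta^2$. Let $\mathbf p=(1,1)/\sqrt2$ and $\mathbf q=(1,-1)/\sqrt2$. For a value $\lambda\in(0,L]$ chosen below, the objective is

$$
f(x)=\frac\lambda2\big(\langle\mathbf p,x\rangle-R\big)^2+\frac L2\langle\mathbf q,x\rangle^2 .
$$

**Outline of the Proof.**

*Step 1.* If $\Gamma<4$, the method is slow even when no write is missed.

*Step 2.* Otherwise, there is a long segment of iterations in which every mass $M_{k,j}$ with $0<k-j\le\tau$ is at least $\bar h/\Lambda$.

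*Step 3.* Torn reads make the gradients grow exponentially in that segment.

*Step 4.* A final block of torn reads moves this error into the direction $\mathbf p$, where the method cannot remove it.

**Proof of step 1.** Suppose that no write is missed and $\lambda K\bar h\le1/4$. Then

$$
\langle\mathbf p,w_k\rangle=-\lambda\sum_{j<k}h_{k,j}\big(\langle\mathbf p,w_j\rangle-R\big),
$$

and induction gives

$$
|\langle\mathbf p,w_k\rangle|\le R/3 . \tag{11}
$$

If $\Gamma<4$, choose $\lambda=L/(64\Lambda N)$. Then $\lambda K\bar h=\Gamma/16<1/4$, and

$$
f(w_K)-f^*\ge\frac29\lambda R^2=\frac{LR^2}{288\Lambda N}\ge\frac{LR^2\tau}{576\Lambda K}.
$$

From now on assume $\Gamma\ge4$, and set

$$
\lambda=\frac\beta{4K\bar h}=\frac{\beta L}{16\Lambda N\Gamma}. \tag{12}
$$

**Proof of step 2.** Let $J=\lfloor N/(3B2^s)\rfloor$. The number inside the floor exceeds $3$, so $J\ge N/(4B2^s)=B\beta N$.

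The interval $I$ contains $2^{s+1}+2$ consecutive segments of length $J\ell$. By Definition 2,

$$
h_{k,j}\ge\beta\bar h\qquad(j\in I,\ k-j\ge J\ell). \tag{13}
$$

There are $2^s+1$ odd-numbered segments. In the $i$-th of them, choose a pair $j_i<k_i\le j_i+\tau$ of smallest mass. Let $M$ be the largest of these masses. It is positive because $h_{k_i,j_i}>0$.

Apply Lemma 2 to the vectors $b_{j_i},c_{k_i}$ with $H=\bar h$. Any two odd segments are separated by a full segment, so (13) yields

$$
\beta\bar h\le3s2^s\sqrt{M\bar h}.
$$

Thus $M\ge\bar h/\Lambda$. In the segment attaining $M$, every pair with $0<k-j\le\tau$ has mass at least $\bar h/\Lambda$.

**Proof of step 3.** Divide that segment into consecutive blocks $Q_1,\dots,Q_J$ of length $\ell$. We use the following schedule.

- Reads outside the segment miss nothing.
- A read in $Q_i$ misses all writes from $Q_i$.
- For $i\ge2$, a read in $Q_i$ has three options for each word. Of the increments made to that word by $Q_{i-1}$, it sees none, exactly the positive ones, or all.
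- All other earlier writes are seen.

Every missed write has age at most $2\ell-1\le\tau$, so Assumption 1 holds. The three options are nested, so they arise in an actual execution in which each word receives a block's positive increments first.

Let $G_i=\min_{k\in Q_i}\|g_k\|_1/\sqrt2$. Note that $\|g\|_1/\sqrt2$ is at least $|\langle\mathbf p,g\rangle|$ and at least $|\langle\mathbf q,g\rangle|$. The reads in $Q_1$ involve only gradients from before the segment, so the bound (11) holds for them too. Hence $G_1\ge\frac23\lambda R$.

Consider a read $k\in Q_{i+1}$. For each word, two of its three possible values differ by at least half the sum of the absolute increments from $Q_i$. Options can be chosen separately for each word, and all entries of $\mathbf p$ and $\mathbf q$ have absolute value $1/\sqrt2$. So for each of $\langle\mathbf p,\hat w_k\rangle$ and $\langle\mathbf q,\hat w_k\rangle$, the largest and smallest attainable values differ by at least

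$$
\frac12\sum_{j\in Q_i}M_{k,j}\frac{\|g_j\|_1}{\sqrt2}\ge\frac{\ell\bar h}{2\Lambda}G_i=\frac{2\Gamma G_i}L . \tag{14}
$$

Choices for different reads in one block do not interact, since the writes of that block are hidden from them.

In $Q_2,\dots,Q_{J-1}$, choose each read to maximize $|\langle\mathbf q,\hat w_k\rangle|$. By (14), $G_{i+1}\ge\Gamma G_i$. Therefore

$$
G_{J-1}\ge\tfrac23\lambda R\,\Gamma^{J-2}.
$$

**Proof of step 4.** In $Q_J$, consider two continuations. The first maximizes $\langle\mathbf p,\hat w_j\rangle$ at every read, and the second minimizes it. Let $y_j\ge0$ be the difference between the two values. By (14),

$$
\Sigma:=\sum_{j\in Q_J}y_j\ge\frac{4\ell\lambda R\,\Gamma^{J-1}}{3L}.
$$

For $k>\max Q_J$, let $\delta_k$ be the difference between the two values of $\langle\mathbf p,w_k\rangle$. No later read misses a write, so

$$
\delta_k=-\lambda\sum_{j\in Q_J}h_{k,j}y_j-\lambda\sum_{\max Q_J<j<k}h_{k,j}\delta_j .
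$$

Since $\lambda K\bar h=\beta/4$, this gives $\max_k|\delta_k|\le2\lambda\bar h\Sigma$.

A full segment follows $Q_J$, so (13) gives $h_{K,j}\ge\beta\bar h$ for $j\in Q_J$. Therefore

$$
|\delta_K|\ge\lambda\beta\bar h\Sigma-\frac\beta4\cdot2\lambda\bar h\Sigma=\frac{\beta^2\Sigma}{8K}\ge\frac{\beta^2\lambda R\,\Gamma^{J-1}}{6NL}.
$$

In one of the two continuations, $|\langle\mathbf p,w_K\rangle-R|\ge|\delta_K|/2$. Using (12), that continuation has

$$
f(w_K)-f^*\ge\frac\lambda8\delta_K^2\ge\frac{\beta^7\,\Gamma^{2J-5}}{288\cdot4096\,\Lambda^3N^5}\,LR^2 .
$$

From $N\ge\Lambda\ge36/\beta^2$ we get $\beta\ge6/\sqrt N$ and $J\ge6\sqrt N$. Also $\sqrt N\ge48$, so $N\le2^{\sqrt N}$. Since $\Gamma\ge4$,

$$
f(w_K)-f^*\ge2^{24\sqrt N-31}N^{-12}LR^2\ge LR^2 .
$$

This exceeds the bound claimed in Theorem 2. ∎
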